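# Sharp Worst-Case Regret of Contracts Under Cost Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hidden-action principal-agent problems in which rewards and costs lie in $[0,1]$, and the agent's cost vector is only known to belong to a set of $L_\infty$-diameter at most $\delta$. Bernasconi, Castiglioni, and Marchesi (2024) placed the worst-case additive regret of four classes of contracts between $\sqrt{2\delta}/4$ and $4\sqrt{2\delta}$ for small $\delta$. We close this factor-16 gap for all four classes. As $\delta\to0$, the worst-case regret over all finite action and outcome sets is asymptotic to $\sqrt{8\delta}$ for deterministic contracts and for menus of them, to $\sqrt{4\delta}$ for randomized contracts, and to $\sqrt{3\delta}$ for menus of randomized contracts. For lotteries over at most $k$ contracts, with $k$ fixed, it is asymptotic to $2\sqrt{(1+1/k)\delta}$. Hence, to leading order, deterministic contracts are not worst-case optimal, and menus improve the worst case only when they are combined with randomization.

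## 1 Introduction

In a *principal-agent problem*, a principal pays an agent according to the outcome of a costly action that she cannot observe. An optimal contract usually leaves the agent indifferent among several actions. A small error about the costs can therefore change the action and destroy much of the principal's utility.

Bernasconi, Castiglioni, and Marchesi (2024), henceforth BCM, measure this effect by the *regret*. This is the largest shortfall, over an uncertainty set of cost vectors, relative to a principal who knows the costs. Their main theorem has two parts. If the set has diameter $\delta$, some deterministic contract has regret at most $4\sqrt{2\delta}$ (their Theorem 4.4). For $\delta\le1/2$, there are instances in which every menu of randomized contracts has regret at least $\sqrt{2\delta}/4$ (their Proposition 4.6).

These bounds fix the order of the regret, but they are the same for every class of contracts. They leave open the question addressed here: *What regret can each class guarantee, and do lotteries or menus improve the guarantee?*

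### 1.1 Our Contributions

We find the leading term of the worst-case regret for every class (see Theorem 2.2).

**Theorem (Informal).** *Let rewards and costs lie in $[0,1]$, with any finite numbers of actions and outcomes. Each value below bounds the worst-case regret for every $\delta\in(0,1]$, and is tight up to a factor $1-o(1)$ as $\delta\to0$.*

| Class | Worst-case regret |
|---|---|
| Deterministic contracts | $\sqrt{8\delta}$ |
| Menus of deterministic contracts | $\sqrt{8\delta}$ |
| Lotteries over at most $k$ contracts ($k$ fixed) | $2\sqrt{(1+1/k)\delta}$ |
| Randomized contracts | $\sqrt{4\delta}$ |
| Menus of randomized contracts | $\sqrt{3\delta}$ |

#### 1.1.1 Part One: Upper Bounds

In Section 3, the principal hands the agent a *random* share of her utility. This gives the bounds for single contracts. To go below $\sqrt{4\delta}$, she must also use the agent's information. The obstacle is that optimal contracts for nearby cost vectors can leave very different rents to the agent, who then picks the largest rent whatever his costs. We mix each optimal contract with one other so that all rents become equal. Helly's theorem on the line shows that this can be done cheaply, which gives $\sqrt{3\delta}$.

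#### 1.1.2 Part Two: Lower Bounds

In Section 4, we build instances with many projects, where the principal does not know which project is good. They settle all classes except menus of randomized contracts.

For that class, treated in Section 5, we must rule out every further gain from screening. We average the incentive constraints along a stationary Markov chain on the cost vectors. The chain comes from a family of functions that we construct through a renewal equation. One step of the construction checks the signs of three explicit numbers, and we give the values needed to verify them.

### 1.2 Related Works

**Works on Small Uncertainty in Contracts.** Refunding a share of the principal's utility, or "linearization", is a known device. See Carroll and Meng (2016), Dütting, Roughgarden, and Talgam-Cohen (2021), and BCM. Bacchiocchi et al. (2025) show that an agent who plays the worst $\eta$-best response costs the principal at most $2\sqrt\eta-\eta$, and that this is tight.

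The *upper* bound $\sqrt{8\delta}$ follows by applying their bound, or Lemma 4.2 of BCM, at the most profitable cost vector, and we do not claim it as new. Their lower bound does not give ours. In our model the agent optimizes exactly, and the benchmark changes with his costs.

**Works on Randomization and Menus.** Castiglioni, Marchesi, and Gatti (2022) introduce menus of randomized contracts in Bayesian problems. BCM separate the classes of contracts on particular instances, but do not separate their worst-case guarantees.

In the unknown-actions model of Carroll (2015), Peng and Tang (2024) and Kambhampati et al. (2025) find the optimal randomized contract. We borrow from them the idea of randomizing a slope and integrating the agent's utility along it, as well as the use of actions that equalize the principal's utility across slopes. Kambhampati et al. also show that screening does not improve the guarantee in their model. In ours it does.

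**Related Techniques in Mechanism Design.** Linearization is the analogue of price discounting in auctions (see Hart and Nisan, 2025). Summing incentive constraints along cycles or flows is standard (Rochet, 1987; Cai, Devanur, and Weinberg, 2016). The new part of Section 5 is the construction of the cost vectors and of the flow.

## 2 Preliminaries

### 2.1 Principal-Agent Problems With Uncertain Costs

We use the model of BCM. An instance consists of finite sets $A$ of actions and $\Omega$ of outcomes, rewards $r\in[0,1]^\Omega$, a distribution $F_a$ over $\Omega$ for each $a\in A$, and a nonempty set $\mathcal C\subseteq[0,1]^A$ of cost vectors. Some action has cost zero under every $c\in\mathcal C$. The *uncertainty level* is $d(\mathcal C):=\sup_{c,c'\in\mathcal C}\|c-c'\|_\infty$.

A *deterministic contract* is a payment vector $p\in\mathcal P:=\mathbb R_+^\Omega$. An agent with costs $c$ obtains
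$$u_c(p):=\max_{a\in A}\{F_a\cdot p-c_a\}.$$
He plays a maximizer $a$, and the principal obtains $U(p,c):=F_a\cdot(r-p)$.

A *randomized contract*, or lottery, is a finitely supported distribution $\gamma$ over $\mathcal P$. The agent sees the realized contract before acting, and $u_c$ and $U$ extend to lotteries by expectation. A *menu* $\Gamma$ is a finite set of lotteries. The agent selects a $\gamma\in\Gamma$ maximizing $u_c(\gamma)$ before the draw, and $U(\Gamma,c):=U(\gamma,c)$. All ties are resolved in the principal's favor.

We write $\mathcal P^R$ for the randomized contracts and $\mathcal P^R_k$ for those with support size at most $k$, so that $\mathcal P^R_1=\mathcal P$. We write $\mathcal M$ and $\mathcal M^R$ for the menus of deterministic and of randomized contracts. We often use
$$|u_c(p)-u_{c'}(p)|\le\|c-c'\|_\infty. \tag{1}$$
The same bound holds for the agent's utility from a lottery or a menu. Throughout, $x^+:=\max\{x,0\}$ and $[N]:=\{1,\dots,N\}$.

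### 2.2 Worst-Case Regret

Let $\mathrm{OPT}(c):=\max_{p\in\mathcal P}U(p,c)\in[0,1]$.

**Definition 2.1.** The *regret* of $\Gamma$ is $\mathcal R(\Gamma):=\sup_{c\in\mathcal C}\{\mathrm{OPT}(c)-U(\Gamma,c)\}$. The *worst-case regret* $\mathcal R^\star_{\mathcal X}(\delta)$ of a class $\mathcal X$ is the supremum of $\inf_{\Gamma\in\mathcal X}\mathcal R(\Gamma)$ over all instances with $d(\mathcal C)\le\delta$.

**Theorem 2.2.** *Fix an integer $k\ge1$, and set*
$$K_{\mathcal P}=K_{\mathcal M}=\sqrt8,\qquad K_{\mathcal P^R_k}=2\sqrt{1+1/k},\qquad K_{\mathcal P^R}=2,\qquad K_{\mathcal M^R}=\sqrt3 .$$
*For each of these classes $\mathcal X$, we have $\mathcal R^\star_{\mathcal X}(\delta)\le K_{\mathcal X}\sqrt\delta$ for all $\delta\in(0,1]$, and*
$$\lim_{\delta\to0}\ \mathcal R^\star_{\mathcal X}(\delta)/\sqrt\delta=K_{\mathcal X}.$$

The upper bounds are Theorems 3.2 and 3.4. The lower bounds are Theorems 4.4 and 5.2.

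## 3 Regret Guarantees From Random Linearization

### 3.1 Single Contracts

For $\alpha\in[0,1]$, let $p[\alpha]:=p+\alpha(r-p)\in\mathcal P$. Let $\gamma[\alpha]$ be the law of $p[\alpha]$ when $p\sim\gamma$. Given a menu $\Gamma$, a share $\beta\in(0,1]$, and an integer $k\ge1$, define the menu of mixtures
$$\Gamma^{\beta,k}:=\Big\{\frac1k\sum_{s=1}^k\gamma^s[s\beta/k]\ :\ \gamma^1,\dots,\gamma^k\in\Gamma\Big\}.$$
In this menu, the agent names one element of $\Gamma$ for each possible share, and the share is then drawn uniformly.

**Lemma 3.1.** *Let $G_c(\alpha):=\max_{\gamma\in\Gamma}u_c(\gamma[\alpha])$. For every $c\in\mathcal C$,*
$$U(\Gamma^{\beta,k},c)\ \ge\ \frac{G_c(\beta)-G_c(0)}{\beta}-\frac{k+1}{2k}\,\beta .$$

We first apply the lemma to a single contract, chosen to be optimal for a nearly most profitable cost vector.

**Theorem 3.2.** *If $d(\mathcal C)\le\delta$ with $\delta>0$, then $\inf_{\gamma\in\mathcal P^R_k}\mathcal R(\gamma)\le2\sqrt{(1+1/k)\delta}$ for every $k\ge1$. Hence the infimum of the regret is at most $\sqrt{8\delta}$ over $\mathcal P$ and over $\mathcal M$, and at most $2\sqrt\delta$ over $\mathcal P^R$.*

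### 3.2 Menus of Randomized Contracts Do Better

The proof of Theorem 3.2 loses $\delta$ in each of $G_c(0)$ and $G_c(\beta)$. A menu can halve the second loss, by the following lemma. There, $v_j$ stands for the agent's rent under the contract that is optimal for cost vector $j$, and $z_j$ for the principal's rescaled utility.

**Lemma 3.3.** *Let $(v_j,z_j)_{j\in J}$ be finitely many pairs of reals. There is a number $\bar v$ such that, for every $j\in J$, some $i\in J$ and $\mu\in[0,1]$ satisfy*
$$(1-\mu)v_j+\mu v_i=\bar v\qquad\text{and}\qquad\mu\,(1+z_j-z_i)\le\tfrac12 .$$

**Theorem 3.4.** *If $d(\mathcal C)\le\delta$ with $\delta>0$, then $\inf_{\Gamma\in\mathcal M^R}\mathcal R(\Gamma)\le\sqrt{3\delta}$.*

## 4 Lower Bounds for Single Contracts and Deterministic Menus

### 4.1 A Family of Hard Instances

All our lower bounds use the following construction.

**Definition 4.1 (Project instances).** Fix $t\in(0,1/4)$ and an integer $N\ge2$, and let $\Lambda:=\{0,1/N,2/N,\dots,4\}$. Fix a finite set $I$ of *projects* with *levels* $\lambda_i\in[0,1/2]$. Fix a set $\Theta$ of *types* $\theta=(\theta_i)_{i\in I}$, where $\theta_i:\Lambda\to[-1,1]$, such that:

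- **(T1)** $|\theta_i(\ell)-\theta'_i(\ell)|\le1$ for all $\theta,\theta'\in\Theta$, $i\in I$, and $\ell\in\Lambda$;
- **(T2)** every type $\theta$ has a *good* project $j$, meaning that $\theta_j\equiv0$.

For $\epsilon:=\sqrt\delta\le t/4$, the instance has an outcome $\omega_0$ of reward $0$ and, for each $i\in I$, an outcome $\omega_i$ of reward $1$. An action in project $i$ yields either $\omega_i$ or $\omega_0$. The actions are as follows.

- *Shirking* in project $i$ yields $\omega_i$ with probability $\lambda_i$, at cost $0$.
- *Working* on project $i$ with *slack* $\ell\in\Lambda$ yields $\omega_i$ with probability $q_\ell:=1-\epsilon\ell$. Its cost to type $\theta$ is $t(q_\ell-\lambda_i)-\delta\theta_i(\ell)$.

We have $q_\ell\ge1-t$ and $q_\ell-\lambda_i\ge1/4$, so all costs lie in $[0,1]$. By (T1), $d(\mathcal C)\le\delta$. We identify each type with its cost vector. The data $t,N,I,\lambda,\Theta$ stay fixed as $\delta\to0$, and constants in $O(\cdot)$ depend only on them.

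For a contract $p$, put $b:=p_{\omega_0}$ and $x_i:=(p_{\omega_i}-b-t)/\epsilon$. The agent's utility from working on $i$ with slack $\ell$ is
$$t\lambda_i+b+\epsilon x_i+\delta\big(\theta_i(\ell)-x_i\ell\big). \tag{2}$$
We measure the principal's loss by $D(p,\theta):=(1-t-U(p,\theta))/\epsilon$.

**Lemma 4.2.** *In a project instance, $\mathrm{OPT}(\theta)\ge1-t$ for every type. Hence $\mathcal R(\Gamma)\ge\epsilon\,\mathbb E_{p\sim\gamma}D(p,\theta)$ whenever $\theta$ selects $\gamma$ from $\Gamma$. Moreover, suppose that $\theta$ responds to $p$ with an action in project $i$, and write $D=D(p,\theta)$.*

1. *If he works with slack $\ell$, then $x_i\ge-4\epsilon$ and*
$$D=b/\epsilon+q_\ell x_i+(1-t)\ell\ \ge\ (1-t)(x_i^++\ell)-4\epsilon .$$
2. *If he shirks, then $D\ge1/(4\epsilon)$.*
3. *In both cases, $|u_\theta(p)-t\lambda_i|\le5\epsilon(D+2)$.*

By point 1, the principal loses from both the bonus $x_i$ and the slack $\ell$. By point 3, a contract with small loss ties the agent's rent to the level of his project. All types get nearly the same rent, so the principal cannot send different types to different levels.

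### 4.2 Projects With Distinct Levels

Let $\kappa(\ell):=\min\{1,\ell\}$. The *band instance* has $I=[N]$ and $\lambda_i=i/(2N)$. Its types are all $\theta$ that satisfy (T2) and $\kappa-1\le\theta_i\le\kappa$ for every $i$. The band has width one and contains the zero function, so this is a project instance. The next lemma shows that the band leaves room to force a large slack at $k$ different bonuses at once.

**Lemma 4.3.** *Let $k\ge1$ and $K=2\sqrt{1+1/k}$, and let $L\subseteq\Lambda\cap[0,K]$ have at most $k$ elements. There is a function $\vartheta$ on $\Lambda$, with $\kappa-1\le\vartheta\le\kappa$, that has the following property. If $\ell\in L$ and $x<K-\ell$, then every maximizer $\ell'\in\Lambda$ of $\vartheta(\ell')-x\ell'$ satisfies $\ell'\ge\ell$.*

**Theorem 4.4.** *For $\mathcal X\in\{\mathcal P,\mathcal P^R_k,\mathcal M,\mathcal P^R\}$, with $k$ fixed, $\liminf_{\delta\to0}\mathcal R^\star_{\mathcal X}(\delta)/\sqrt\delta\ge K_{\mathcal X}$.*

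## 5 The Lower Bound for Menus of Randomized Contracts

A menu of lotteries can equalize rents by mixing levels, so a different instance is needed. We use two levels with many projects each, and hide the good project in one of them. All types must then use the two levels in nearly the same proportions.

The principal could still gain by offering different distributions of the bonus to different types. We prevent this by building the types from the following family.

**Lemma 5.1.** *There is a nonempty family $\mathcal K$ of $C^1$ functions $f:[0,\infty)\to[0,1]$ such that, for every $f\in\mathcal K$:*

1. *$f(0)=1$, and $f=0$ on $[\sqrt3,\infty)$;*
2. *$f'$ is $2$-Lipschitz;*
3. *for every $h>0$, the shift $f(\cdot+h)$ lies in the closed convex hull of $\mathcal K\cup(-\mathcal K)$, in the supremum norm.*

Intuitively, a sign flips at random times, and $f(x)$ is the forecast of its value $x$ time units ahead. In our instance, the sign says which level holds the good project. Points 1 and 2 let us turn the forecasts into cost vectors. Point 3 supplies the Markov chain along which we average the incentive constraints.

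**Theorem 5.2.** $\liminf_{\delta\to0}\mathcal R^\star_{\mathcal M^R}(\delta)/\sqrt\delta\ge\sqrt3$.

This completes Theorem 2.2. The theorem also holds if only products of intervals are allowed as uncertainty sets. Indeed, replacing $\mathcal C$ by its bounding box preserves $d(\mathcal C)$ and cannot lower the regret.

## Appendix

Appendices A, B, and C contain the proofs for Sections 3, 4, and 5, respectively.

## A Proofs Omitted From Section 3

**Proof of Lemma 3.1.** Let $\alpha_s:=s\beta/k$, and let $(\gamma^1,\dots,\gamma^k)$ be the agent's choice. His utility is additive over $s$, so each $\gamma^s$ attains $G_c(\alpha_s)$. Let
$$y_s:=\mathbb E_{p\sim\gamma^s}\big[F_{a(p)}\cdot(r-p)\big]\le1,$$
where $a(p)$ is his response to $p[\alpha_s]$. Given $s$, the principal obtains $(1-\alpha_s)y_s\ge y_s-\alpha_s$.

At share $\alpha_{s-1}$, the agent could use the same lottery and the same actions. Hence $G_c(\alpha_{s-1})\ge G_c(\alpha_s)-\beta y_s/k$. Summing over $s$ gives $\frac1k\sum_sy_s\ge(G_c(\beta)-G_c(0))/\beta$. Finally, $\frac1k\sum_s\alpha_s=\frac{k+1}{2k}\beta$. ∎

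For $j\in\mathcal C$, fix an optimal contract $p^j$, and write $V_j:=\mathrm{OPT}(j)$ and $v_j:=u_j(p^j)$. Inequality (1), and the agent's option of playing the response of $j$ to $p^j$, give
$$u_c(p^j)\le v_j+\|c-j\|_\infty,\qquad u_c(p^j[\beta])\ge v_j+\beta V_j-\|c-j\|_\infty. \tag{3}$$
The zero contract has regret at most $1$. In the two theorems below, we may therefore assume that the claimed bound is below $1$, which ensures $\beta\le1$.

**Proof of Theorem 3.2.** Fix $\zeta>0$, and choose $j$ with $V_j\ge\sup_c\mathrm{OPT}(c)-\zeta$. For $\Gamma=\{p^j\}$, the menu $\Gamma^{\beta,k}$ is a single element of $\mathcal P^R_k$. By (3), $G_c(\beta)-G_c(0)\ge\beta V_j-2\delta$. Lemma 3.1 then bounds the regret by
$$\frac{2\delta}{\beta}+\frac{k+1}{2k}\beta+\zeta .$$
Take $\beta=2\sqrt{k\delta/(k+1)}$ and let $\zeta\to0$. The remaining claims are the cases $k=1$ and $k\to\infty$. ∎

**Proof of Lemma 3.3.** Let $E_j$ be the set of numbers $(1-\mu)v_j+\mu v_i$, over all $i\in J$ and $\mu\in[0,1]$ with $\mu(1+z_j-z_i)\le1/2$. It is a finite union of compact intervals containing $v_j$, so it is a compact interval.

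Consider $i,j$ with $d:=z_j-z_i\ge0$, and let $\mu:=(1-d)^+/2$. Then $\mu(1+d)\le1/2$ and $(1-\mu)(1-d)\le1/2$. Thus $(1-\mu)v_j+\mu v_i\in E_j\cap E_i$. Finitely many pairwise intersecting intervals have a common point, which we take as $\bar v$. ∎

**Proof of Theorem 3.4.** Let $\beta:=\sqrt{3\delta}$ and fix $\zeta>0$. The set $\{(c,\mathrm{OPT}(c)):c\in\mathcal C\}$ is bounded. So there is a finite $J\subseteq\mathcal C$ such that every $c\in\mathcal C$ has some $j\in J$ with $\|c-j\|_\infty\le\zeta$ and $|\mathrm{OPT}(c)-V_j|\le\zeta$.

Apply Lemma 3.3 with $z_j:=\beta V_j/\delta$. For each $j$, with the corresponding $i$ and $\mu$, let $\gamma_j$ draw $p^j$ with probability $1-\mu$ and $p^i$ with probability $\mu$. Let $\Gamma:=\{\gamma_j:j\in J\}$.

By (3), $G_c(0)\le\bar v+\delta$ for every $c\in\mathcal C$. Again by (3),
$$u_j(\gamma_j[\beta])\ \ge\ \bar v+\beta V_j-\mu\big(\delta+\beta(V_j-V_i)\big)\ \ge\ \bar v+\beta V_j-\delta/2 .$$
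Taking $j$ close to $c$ and using (1), we get $G_c(\beta)\ge\bar v+\beta\,\mathrm{OPT}(c)-\delta/2-2\zeta$. Lemma 3.1 gives
$$\mathcal R(\Gamma^{\beta,k})\le\frac{3\delta}{2\beta}+\frac{k+1}{2k}\beta+\frac{2\zeta}\beta .$$
The right side tends to $\sqrt{3\delta}$ as $k\to\infty$ and $\zeta\to0$. ∎

## B Proofs Omitted From Section 4

**Proof of Lemma 4.2.** Let $j$ be good for $\theta$. Pay $t$ on $\omega_j$ and nothing on the other outcomes. Every action in project $j$ gives the agent $t\lambda_j\ge0$, and every other action gives at most $0$. Thus working on $j$ with slack $0$ is a best response, and $\mathrm{OPT}(\theta)\ge1-t$.

*Point 1.* Shirking in $i$ gives the agent $t\lambda_i+b+\epsilon\lambda_ix_i$. Comparing with (2) gives $(q_\ell-\lambda_i)x_i\ge-\epsilon\theta_i(\ell)$, so $x_i\ge-4\epsilon$. The principal obtains $q_\ell(1-t-\epsilon x_i)-b$, which gives the formula for $D$. The inequality uses $b\ge0$ and $1-t\le q_\ell\le1$.

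*Point 2.* Here $U(p,\theta)\le\lambda_i\le1/2$, while $1-t\ge3/4$.

*Point 3.* If the agent works, then $u_\theta(p)-t\lambda_i=\epsilon(D-(1-t)\ell)+\delta\theta_i(\ell)$, and $D\ge-1/4$. The absolute value is therefore at most $\epsilon(D+5)\le5\epsilon(D+2)$. If he shirks, then $u_\theta(p)-t\lambda_i=\epsilon D-(1-t)(1-\lambda_i)$. The absolute value is at most $\epsilon D+1\le5\epsilon D$. ∎

**Proof of Lemma 4.3.** Set $\vartheta:=\kappa-1$ outside $L$. For $\ell\in L$, in increasing order, set
$$\vartheta(\ell):=\max\Big\{\kappa(\ell)-1,\ \max_{\ell'\in\Lambda,\ \ell'<\ell}\big[\vartheta(\ell')+(K-\ell)(\ell-\ell')\big]\Big\}.$$
Then $\vartheta\ge\kappa-1$. If $x<K-\ell$, the slack $\ell$ is strictly better than every smaller slack. It remains to show that $\vartheta(\ell)\le\kappa(\ell)$ for $\ell\in L$.

Unrolling the recursion gives $y_0<\dots<y_s=\ell$, with $0\le s\le k$, such that
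$$\vartheta(\ell)=\kappa(y_0)-1+\Sigma(K),\qquad\text{where}\quad\Sigma(a):=\sum_{n=1}^s(a-y_n)(y_n-y_{n-1}).$$
For $a\ge\ell$, the number $\Sigma(a)$ is the sum of the pairwise products of the $s+1$ gaps between $y_0,\dots,y_s,a$. By the Cauchy–Schwarz inequality,
$$\Sigma(a)\le\frac{s}{2(s+1)}(a-y_0)^2\le\frac{2(a-y_0)^2}{K^2}.$$
Since $2<K<3$, we have $2(1-1/K)^2\le1$.

Suppose that $\ell\ge1$. The function $y\mapsto2(1-y/K)^2$ is convex and decreasing on $[0,K]$. It equals $2$ at $0$ and is at most $1$ at $1$, so it is at most $2-\kappa(y)$. Hence $\Sigma(K)\le2-\kappa(y_0)$, and $\vartheta(\ell)\le1=\kappa(\ell)$.

Suppose that $\ell<1$. Then $\Sigma(K)=\ell-y_0+\Sigma(K-1)\le\ell-y_0+1$, and $\vartheta(\ell)\le\ell=\kappa(\ell)$. ∎

**Proof of Theorem 4.4.** We use the band instance. Its levels are distinct, so points 2 and 3 of Lemma 4.2 imply the following for all small $\delta$.

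> **(S)** If $D(p,\theta)\le3$, $D(p',\theta')\le3$, and $|u_\theta(p)-u_{\theta'}(p')|\le\delta$, then $\theta$ under $p$ and $\theta'$ under $p'$ both work, and on the same project.

For $z\ge0$ and $K\in[2,3)$, let $\ell_K(z)$ be the largest element of $\Lambda$ strictly below $K-z$, or $0$ if there is none. Then $z+\ell_K(z)\ge K-1/N$. By (2), a type who works on project $i$ chooses a slack maximizing $\theta_i(\ell)-x_i\ell$.

*Lotteries over at most $k$ contracts.* Let $K=2\sqrt{1+1/k}$ and $N>k$, and fix $\gamma\in\mathcal P^R_k$. For each $p$ in its support, (1) and (S) show that all types with $D(p,\theta)\le3$ work on one project $i(p)$. If there is no such type, choose $i(p)$ arbitrarily.

Let $z(p):=x_{i(p)}^+$, and take $\vartheta$ from Lemma 4.3 for $L=\{\ell_K(z(p)):p\in\operatorname{supp}\gamma\}$. Choose a project $j$ different from every $i(p)$. Let $\theta_j\equiv0$, and let $\theta_i=\vartheta$ for $i\ne j$.

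For each $p$ in the support, either $D(p,\theta)>3$, or $\theta$ works on $i(p)$ with slack at least $\ell_K(z(p))$. In both cases,
$$D(p,\theta)\ge(1-t)(K-1/N)-4\epsilon. \tag{4}$$
The same bound therefore holds for $\mathcal R(\gamma)/\epsilon$. The case $k=1$ covers $\mathcal P$.

*Menus of deterministic contracts.* Let $K=\sqrt8$, and consider a menu with regret at most $3\epsilon$. By (1) and (S), all types work on the same project $i$.

For each type, let $y_\theta:=b/\epsilon+q_\ell x_i\ge-4\epsilon$, computed at the contract $p$ and slack $\ell$ that he selects. By (2), $y_\theta=(u_\theta(p)-t\lambda_i)/\epsilon-\epsilon\theta_i(\ell)$. These numbers thus differ across types by at most $3\epsilon$. Put $z:=\sup_\theta y_\theta^+/(1-t)$. Then every selected contract has $x_i\le z$, and every type has $y_\theta\ge(1-t)z-4\epsilon$.

Take $\vartheta$ from Lemma 4.3 with $k=1$ and $L=\{\ell_K(z)\}$. Let $\theta_i=\vartheta$, and let all other projects be good. This type has slack $\ell\ge\ell_K(z)$. So his loss $D=y_\theta+(1-t)\ell$ satisfies (4).

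*Randomized contracts.* Take $\vartheta$ from Lemma 4.3 with $L=\Lambda\cap[0,2]$ and $k=|L|$. The constant $K$ of that lemma exceeds $2$. So a type with $\theta_i=\vartheta$ who works on $i$ has slack at least $\ell_2(x_i^+)$.

For $j\in[N]$, let $\theta^j$ be zero on project $j$ and equal to $\vartheta$ on the others. Fix any $p$, and define $i(p)$ as before. For $j\ne i(p)$, the type $\theta^j$ satisfies (4) with $K=2$. The remaining type has $D\ge-4\epsilon$. Averaging over $j$ and over $p\sim\gamma$ gives, for every $\gamma\in\mathcal P^R$,
$$\mathcal R(\gamma)/\epsilon\ge(1-1/N)(1-t)(2-1/N)-4\epsilon .$$

In each of the three cases, let $\delta\to0$, and then let $N\to\infty$ and $t\to0$. ∎

## C Proofs Omitted From Section 5

### C.1 Proof of Lemma 5.1

We write $(\varphi*\psi)(x):=\int_0^x\varphi(a)\psi(x-a)\,da$. Second derivatives are right derivatives of first derivatives.

#### Part I: An explicit function

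Let $\tau:=0.77<\pi/4$. For $y\ge0$, define
$$B(y):=\frac29\sinh y-\frac{5}{36\sqrt2}\sin(\sqrt2y)-\frac y{12}\cos(\sqrt2y),$$
$$M(y):=4\big(\cos\tau\,B'(y)-\sin\tau\,B(y)\big),$$
$$\psi(y):=4\cos\tau\cos(\sqrt2y)-2\sqrt2\sin\tau\sin(\sqrt2y).$$
Put $M(y):=0$ for $y<0$. We have $B(0)=B'(0)=B''(0)=0$, so $M(0)=M'(0)=0$. The Laplace transforms are
$$\hat B(z)=\frac{z^2+1}{(z^2-1)(z^2+2)^2},\qquad \hat M(z)=4(z\cos\tau-\sin\tau)\hat B(z),\qquad\hat\psi(z)=\frac{4(z\cos\tau-\sin\tau)}{z^2+2}.$$
Since $z^2-\frac2{z^2+1}=\frac{(z^2-1)(z^2+2)}{z^2+1}$, it follows that
$$M''=\psi+2\sin*M. \tag{5}$$

*The function $M$ is nondecreasing on $[0,0.96]$.* We have $M''(0)>0$. Suppose that $y\le0.96$ is the first positive zero of $M'$. Then $M\ge0$ on $[0,y]$, and (5) gives
$$M'(y)\ge\int_0^y\psi=2\sqrt2\cos\tau\sin(\sqrt2y)-2\sin\tau\big(1-\cos(\sqrt2y)\big)>0.$$
The last step uses $\cos\tau>\sin\tau$ and $\sqrt2y<\pi/2$. This is a contradiction.

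On $[0,1.73]$, define $C(x):=\cos(\sqrt2x)$ and the $C^1$ function
$$g(x):=C(x)+M(x-\tau).$$
For a function $\varphi$ and $x\ge\tau$, define the average
$$\overline\varphi(x):=\cos\tau\,\varphi(x-\tau)+\int_0^\tau\varphi(x-a)\sin a\,da .$$
Let $x=\tau+y$ with $y\in[0,0.96]$. An antiderivative of $a\mapsto C(x-a)\sin a$ is $C(x-a)\cos a+C'(x-a)\sin a$. This gives $2\overline C(x)=\psi(y)-2C(x)$. By (5),
$$g''(x)=2\overline C(x)+2(\sin*M)(y). \tag{6}$$

Moreover,
$$(\sin*M)(y)\le\cos\tau\,M(y-\tau)+\int_0^\tau M(y-a)\sin a\,da .$$
For $y\le\tau$ this is an equality. For $y>\tau$, monotonicity of $M$ gives $\int_\tau^yM(y-a)\sin a\,da\le\cos\tau\,M(y-\tau)$. Therefore
$$g''\le2\overline g\quad\text{on }[\tau,1.73]. \tag{7}$$

We now evaluate at the single point $x=1.73$, that is, $y=0.96$. With $v:=\sqrt2y$,
$$B'(y)=\tfrac29(\cosh y-\cos v)+\tfrac v{12}\sin v,$$
$$B''(y)=\tfrac29(\sinh y+\sqrt2\sin v)+\tfrac{\sqrt2}{12}(\sin v+v\cos v).$$
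The following values are accurate to $10^{-5}$.

| Quantity | Value | Quantity | Value |
|---|---|---|---|
| $\cos\tau$ | $0.71791$ | $\sin\tau$ | $0.69614$ |
| $\cos v$ | $0.21154$ | $\sin v$ | $0.97737$ |
| $\cosh y$ | $1.49729$ | $\sinh y$ | $1.11440$ |
| $C(x)$ | $-0.76805$ | $C'(x)$ | $-0.90565$ |
| $B(y)$ | $0.13473$ | $B'(y)$ | $0.39630$ |
| $B''(y)$ | $0.70383$ | $\psi(y)$ | $-1.31694$ |

With errors below $10^{-3}$, they give $M(y)\approx0.7629$, $M'(y)\approx0.9176$, and
$$g(1.73)\approx-0.0052<0,\qquad g'(1.73)\approx0.0120>0,\qquad 2\overline C(1.73)\approx0.2192>0 .$$

The function $C$ decreases on $[0,1.73]$, so $\overline C$ decreases on $[\tau,1.73]$ and is positive there. By (6), $g''>0$ on $[\tau,1.73]$. Also $g'<0$ on $(0,\tau]$. Hence there is $x_0\in(\tau,1.73)$ such that $g$ decreases on $[0,x_0]$, $g'(x_0)=0$, and $\eta:=-g(x_0)>0$. Note that $x_0<1.73<\sqrt3$.

#### Part II: Two inequalities for a normalized function

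Define $m:=(g+\eta)/(1+\eta)$ on $[0,x_0]$, and $m:=0$ on $[x_0,\infty)$. Then $m$ is $C^1$ and nonincreasing, $m(0)=1$, and $m'$ is Lipschitz. Thus $\phi:=-m'$ is a probability density. Let $H(x):=4\cos x$ for $x<\tau$, and $H(x):=0$ otherwise. With $\tilde H:=H/(1+\eta)$, we claim that
$$2m+m''\ge0\qquad\text{and}\qquad2m-m''\ge\tilde H-\tfrac12\phi*\tilde H\qquad\text{on }[0,\infty). \tag{8}$$

On $[0,\tau)$, we have $2m+m''=2\eta/(1+\eta)$. On $[\tau,\infty)$, both $m$ and $m''$ are nonnegative. This proves the first inequality.

The second is immediate on $[x_0,\infty)$. On $[0,x_0)$, we first show that
$$2g-g''+\tfrac12(-g')*H\ge H. \tag{9}$$
For $x<\tau$, direct integration gives $\frac12(-g')*H=4\cos x-4C(x)$, while $2g-g''=4C$. So (9) is an equality. For $x\ge\tau$, integration by parts gives $\frac12(-g')*H=2\overline g-2g$. So (9) is (7).

On $[0,x_0)$ we have $-g'=(1+\eta)\phi$ and $\phi*H\le4$. Hence $\frac12(-g')*H\le\frac12\phi*H+2\eta$. Inserting this in (9) and dividing by $1+\eta$ proves (8).

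#### Part III: The family

Let $\rho:=\sum_{n\ge1}2^{-n}\phi^{*n}$. This is a probability density with unbounded support. For a bounded function $\varphi$, let $\mathsf Q\varphi:=\varphi+\rho*\varphi$. The operator $\mathsf Q$ preserves inequalities, and
$$\mathsf Q\big(\varphi-\tfrac12\phi*\varphi\big)=\varphi,\qquad\mathsf Q\phi=2\rho .$$
Let $S:=\mathsf Qm$. Since $m=1-\phi*1$, we have $S(s)=1-\int_0^s\rho>0$. Applying $\mathsf Q$ to (8), and using $\tilde H\ge0$, gives $|\mathsf Qm''|\le2S$.

Define $\mathcal K:=\{f_s:s\ge0\}$ by
$$f_s(x):=\frac1{S(s)}\Big(m(s+x)+\int_0^s\rho(a)\,m(s-a+x)\,da\Big).$$
Each $f_s$ is nonnegative and nonincreasing, equals $1$ at $0$, and vanishes on $[x_0,\infty)$. This proves point 1. Also $f_0=m$. By dominated convergence, $f_s$ is $C^1$ with Lipschitz derivative, and $f_s''$ is given by the same formula with $m''$ in place of $m$. In particular, $|f_s''(0)|\le2$ for all $s$.

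Splitting the integral that defines $f_{s+h}$ at $a=s$ gives
$$f_s(x+h)=\frac{S(s+h)}{S(s)}\,f_{s+h}(x)-\int_0^h\frac{\rho(s+a)}{S(s)}\,m(x+h-a)\,da . \tag{10}$$
The weights satisfy $\frac{S(s+h)}{S(s)}+\int_0^h\frac{\rho(s+a)}{S(s)}\,da=1$.

*Point 2.* Let $Z:=\sup|m''|<\infty$. Differentiating (10) twice at $x=0$ gives
$$|f_s''(h)|\le2\,\frac{S(s+h)}{S(s)}+Z\Big(1-\frac{S(s+h)}{S(s)}\Big).$$
If $Z>2$, the case $s=0$ gives $|m''(h)|\le Z-S(x_0)(Z-2)$ for all $h\le x_0$. This contradicts the definition of $Z$. So $Z\le2$, and then $|f_s''|\le2$ for all $s$.

*Point 3.* Let $\mathcal B$ be the closed convex hull of $\mathcal K\cup(-\mathcal K)$. The distance to $\mathcal B$ is a convex and even function. Let $Y:=\sup_{h\ge0}\operatorname{dist}(m(\cdot+h),\mathcal B)\le1$. Only $h\le x_0$ matters in this supremum, since $0\in\mathcal B$. The case $s=0$ of (10) gives $Y\le(1-S(x_0))Y$, so $Y=0$. Then (10) shows that $f_s(\cdot+h)\in\mathcal B$ for all $s$ and $h$. ∎

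### C.2 Proof of Theorem 5.2

Fix $t\in(0,1/4)$ and $N\ge2$. Put $T:=\sqrt3$ and $h:=N^{-1/2}$.

#### Part I: A Markov chain

The functions in $\mathcal K\cup(-\mathcal K)$ are uniformly bounded and uniformly Lipschitz, and they vanish beyond $T$. By the Arzelà–Ascoli theorem, this set contains a finite $1/N$-net $\mathcal N$. By point 3 of Lemma 5.1, there is a stochastic matrix $P$ on $\mathcal N$ with
$$\Big\|\sum_{g\in\mathcal N}P(f,g)\,g-f(\cdot+h)\Big\|_\infty\le\frac2N\qquad\text{for all }f\in\mathcal N. \tag{11}$$
Let $\pi$ be a stationary distribution of $P$, and let
$$\xi(f):=\frac12\Big(\sum_gP(f,g)\,g(0)-f(0)\Big).$$
Then $|\xi|\le1$ and $\sum_f\pi(f)\xi(f)=0$.

#### Part II: The instance

For $f\in\mathcal N$, $\sigma\in\{-1,1\}$, and $x\ge0$, let
$$W_{f,\sigma}(x):=-\tfrac12+\tfrac12\big((T-x)^+\big)^2+\tfrac\sigma2\big(f(0)-f(x)\big).$$
By points 1 and 2 of Lemma 5.1, this function is $C^1$ and convex. It equals $1$ at $0$, and it equals $(\sigma f(0)-1)/2\in\{-1,0\}$ on $[T,\infty)$. We record three consequences.

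- $W_{f,\sigma}$ takes values in $[-1,1]$, and its slope lies in $[-2T,0]\subset[-4,0]$.
- $W_{f,\sigma}\ge0$ when $\sigma=f(0)$.
- Any two of these functions differ by at most $1$, because $|f(0)-f(x)|\le1$.

By (11), for all $z\ge0$,
$$\sum_gP(f,g)\,W_{g,\sigma}(z)-W_{f,\sigma}(z+h)\ \ge\ h(T-h-z)+\sigma\xi(f)-\frac1N. \tag{12}$$

The projects are the pairs $i=(\sigma,n)\in\{-1,1\}\times[N]$, with levels $\lambda_i:=(1-\sigma)/4$. The types are indexed by $(f,j)\in\mathcal N\times[N]$. Define
$$w_i^{f,j}:=\begin{cases}0&\text{if }i=(f(0),j),\\ W_{f,\sigma}&\text{otherwise,}\end{cases}\qquad\qquad\theta_i^{f,j}(\ell):=\min_{x\ge0}\big\{w_i^{f,j}(x)+x\ell\big\}.$$
The functions $w_i^{f,j}$ take values in $[-1,1]$, and any two differ by at most $1$. The functions $\theta_i^{f,j}$ inherit both properties. The project $(f(0),j)$ is good for type $(f,j)$. So this is a project instance.

We need two estimates, valid for $i=(\sigma,n)$ and $z\ge0$. First, since $w_i^{f,j}\le W_{f,\sigma}$,
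$$\theta_i^{f,j}(\ell)-z\ell\ \le\ W_{f,\sigma}(z+h)+h\ell. \tag{13}$$
Second,
$$\frac1N\sum_{j'=1}^N\ \max_{\ell\in\Lambda}\big\{\theta_i^{g,j'}(\ell)-z\ell\big\}\ \ge\ W_{g,\sigma}(z)-\frac3N. \tag{14}$$
To prove (14), let $w=w_i^{g,j'}$, and round $\ell^*:=-w'(z)$ up to $\ell\in\Lambda$. Convexity gives $\theta_i^{g,j'}(\ell)\ge w(z)+z\ell^*$. Since $\ell=\ell^*=0$ when $z\ge T$, the maximum is at least $w(z)-T/N$. Finally, $w=W_{g,\sigma}$ for all but at most one $j'$, and for that index $w=0\ge W_{g,\sigma}-1$.

#### Part III: Averaging the incentive constraints

Fix a contract $p$ and a type $(f,j)$. Let $i=(\sigma,n)$ be the project of his response to $p$, and let $D:=D(p,\theta^{f,j})$. Define
$$\Delta:=\frac1\delta\sum_{g,j'}\frac{P(f,g)}N\big(u_{g,j'}(p)-u_{f,j}(p)\big).$$
We claim that, for small $\delta$ and uniformly in $p$,
$$\Delta\ \ge\ h\Big(T-h-\frac D{1-t}\Big)+\sigma\xi(f)-\frac4N-O(\epsilon). \tag{15}$$

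If he shirks, every type can take the same action at the same cost, so $\Delta\ge0$. The right side of (15) is then negative, by point 2 of Lemma 4.2.

Suppose instead that he works with slack $\ell$. Let $z:=x_i^+$, so that $z-4\epsilon\le x_i\le z$, and let $u_0:=t\lambda_i+b+\epsilon x_i$. By (2) and (13),
$$u_{f,j}(p)\le u_0+\delta\big(W_{f,\sigma}(z+h)+h\ell+16\epsilon\big).$$
Every type can work on project $i$ with his own best slack. So (2) and (14) give
$$\frac1N\sum_{j'}u_{g,j'}(p)\ge u_0+\delta\Big(W_{g,\sigma}(z)-\frac3N\Big).$$
Combining these bounds with (12), we get
$$\Delta\ge h(T-h-z-\ell)+\sigma\xi(f)-\frac4N-16\epsilon .$$
By point 1 of Lemma 4.2, $z+\ell\le(D+4\epsilon)/(1-t)$. This proves (15).

Now let $\Gamma\in\mathcal M^R$. We may assume that $\mathcal R(\Gamma)\le3\epsilon$, since otherwise the desired bound already holds. Let $\gamma_{f,j}$ be the lottery that type $(f,j)$ selects, and let $v_{f,j}$ be his utility from it. Draw $f\sim\pi$, draw $j$ uniformly and independently, and then draw $p\sim\gamma_{f,j}$. We bound the expectations of the terms of (15).

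- **Incentives.** We have $u_{g,j'}(\gamma_{f,j})\le v_{g,j'}$ for all pairs of types. By stationarity of $\pi$,
$$\delta\,\mathbb E\Delta\le\sum_{f,j,g,j'}\frac{\pi(f)P(f,g)}{N^2}\,(v_{g,j'}-v_{f,j})=0.$$
- **Loss.** By Lemma 4.2, $\mathbb E[D\mid f,j]\le\mathcal R(\Gamma)/\epsilon\le3$.
- **Levels.** By point 3 of Lemma 4.2, $\big|v_{f,j}-\tfrac t4\big(1-\mathbb E[\sigma\mid f,j]\big)\big|\le25\epsilon$. By (1), the numbers $v_{f,j}$ differ by at most $\delta$. So $\mathbb E[\sigma\mid f,j]$ is within $O(\epsilon)$ of a value that does not depend on $(f,j)$. Since $|\xi|\le1$ and $\xi$ has mean zero under $\pi$, we get $\mathbb E[\sigma\xi(f)]=O(\epsilon)$.

Taking expectations in (15) and dividing by $h=N^{-1/2}$ therefore yields
$$\frac{\mathcal R(\Gamma)}{\sqrt\delta}\ \ge\ (1-t)\Big(\sqrt3-\frac5{\sqrt N}\Big)-O(\sqrt\delta),$$
uniformly in $\Gamma$. Let $\delta\to0$, and then let $N\to\infty$ and $t\to0$. ∎
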